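# Optimal reductions from maximum inner product search to nearest neighbor search for randomized partition trees

Claude

*Autonomous unpublished manuscript*

**Abstract** Keivani, Sinha and Ram compared four reductions from maximum inner product search (MIPS) to nearest neighbor search (NNS). They showed that one of them, **T1**, minimizes the potential function of randomized partition trees, and asked whether a better or an optimal reduction exists. We extend the comparison to all reductions that are exact on a convex domain in $\mathbb R^d$. In target dimension at most $d(d+1)/2-2$, each such reduction is dominated, for almost every query, by the lift of an enclosing ellipsoid. A convex program finds a lift that is undominated in this class, is never worse than **T1**, and is strictly better on generic data. On the full unit ball, we prove that **T1** is minimax optimal in every target dimension, provided $d\ge4$ and the largest inner product is at least $1/d$. Both constants are sharp. For $d\ge40$, a reduction can beat **T1** at inner products $s>t$ for all queries if and only if $(1-s)(1-t)>2-2/d$. In high dimension, approximate optimality holds for all but an exponentially small fraction of queries.

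**Keywords** Maximum inner product search · Nearest neighbor search · Randomized partition trees · Ellipsoids · Gegenbauer polynomials

## 1 Introduction

MIPS is a basic step in recommender systems and in classification with many classes. Its input is a finite set $S\subset\mathbb R^d$, $d\ge 2$, and a query $q$, and its output is a point of
$$\arg\max_{x\in S}q^\top x .$$
After scaling, $S$ lies in the unit ball $B$ and $q$ lies on the unit sphere $\mathbb S$. The usual approach transforms data and queries so that the maximizer becomes a Euclidean nearest neighbor.

When the resulting problem is solved with randomized partition trees (RPTs), the failure probability is bounded in terms of a *potential function*, an average of distance ratios. The main theorem of Keivani et al. (2018) says that, among four known reductions, **T1** makes every one of these ratios smallest. Their conclusion leaves two questions open:

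- Is there a reduction with a lower potential than **T1**?
- Is there an optimal reduction?

The answers depend on the domain on which the reduction must work. If the domain is the convex hull of the data, **T1** can be improved, by an unbounded factor on some data sets. Ellipsoid lifts are then optimal up to a target dimension of about $d^2/2$ (Theorems 2 and 3). If the domain is all of $B$, then **T1** is optimal over a wide range of inner products even against infinite-dimensional reductions (Theorems 4 and 5). For $d\ge40$ we determine this range exactly (Corollary 2).

Section 2 gives definitions and earlier work. Section 3 treats ellipsoid lifts, and Sect. 4 removes the restriction on the target dimension. Section 5 shows that the gains can be large and that the hypotheses are sharp. Section 6 lists limitations.

## 2 Background and related work

### 2.1 Existing reductions for MIPS

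The reduction **T1** of Neyshabur and Srebro (2015) is
$$P_1(x)=\big(x,\sqrt{1-\|x\|^2}\big),\qquad Q_1(q)=(q,0).$$
We compare it with the following class.

**Definition 1** Let $K\subset\mathbb R^d$ be compact and convex with nonempty interior, and let $H$ be a separable real Hilbert space. An *exact reduction on $K$* is a pair $T=(P,Q)$, with $P:K\to H$ continuous and $Q:\mathbb S\to H$ Borel, such that
$$\arg\max_{x\in S}q^\top x=\arg\min_{x\in S}\|Q(q)-P(x)\|$$
for all $q\in\mathbb S$ and all finite $S\subset K$. Its *rank* is the dimension of the affine hull of $P(K)$.

Two-point sets $S$ show that exactness is equivalent to
$$\|Q(q)-P(x)\|^2=f_q(q^\top x)\quad\text{with } f_q\ge0 \text{ strictly decreasing}. \tag{1}$$
We call $T$ *isotropic* if $K=B$ and $f_q$ does not depend on $q$. Some requirement beyond a single finite set is necessary. Otherwise $Q$ could solve the MIPS problem itself and place $q$ next to the answer.

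The other reductions studied by Keivani et al. are **T2** (Neyshabur and Srebro 2015), **T3** (Bachrach et al. 2014) and **T4** (Shrivastava and Li 2014). **T4** is exact only in a limit, and we follow Keivani et al. in dropping its vanishing error term. For any fixed length of the unnormalized query, all three have squared distances $\lambda(h-q^\top x)$ with $\lambda>0$ and $h\ge1$. These are the distances of isotropic exact reductions of rank $d+1$.

Later improvements split the data by norm and apply **T1** to each part with its own radius (Yan et al. 2018; Huang et al. 2018), or also move the origin to the centroid of each part (Huang et al. 2023). All of these lift a *ball* that encloses the relevant points. Theorem 3 applies to each such ball.

### 2.2 Related guarantees and techniques

Ahle et al. (2016) combine **T2** with data-dependent hashing and obtain an exponent governed by the same distance ratio. Arias-Castro et al. (2023) prove uniqueness of configurations from ordinal data. We know of no published result that compares the potential of **T1** with that of all exact reductions.

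Several of our tools are borrowed:

- Independence of ridge functions is classically proved by differentiation (Pinkus 2015).
- Expansion in eigenfunctions of a noise operator underlies the hashing lower bound of O'Donnell et al. (2014).
- The subspace argument in Theorem 5 is from Milman's proof of Dvoretzky's theorem (Milman and Schechtman 1986).
- Asymmetric embeddings that realize polynomials with coefficients of both signs appear in Valiant (2015) and Aumüller et al. (2018).

### 2.3 Randomized partition trees

An RPT repeatedly projects the points of a cell on a random direction and splits them at a random fractile in $[1/4,3/4]$. For $q^\top y>q^\top x$ put
$$R_T(q;y,x)=\frac{\|Q(q)-P(y)\|}{\|Q(q)-P(x)\|},$$
and put $R_T=1$ when $q^\top y=q^\top x$. List $S$ as $x_{(1)},\dots,x_{(n)}$ by decreasing inner product with $q$. For $2\le m\le n$, the potential is
$$\Phi^T_m(q,S)=\frac1m\sum_{i=2}^m R_T(q;x_{(1)},x_{(i)}).$$
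Dasgupta and Sinha (2015) bound the failure probability by a sum of terms $\Phi_m\ln(2e/\Phi_m)$, one for each level of the tree. Writing $s=q^\top y$ and $t=q^\top x$, we have $R_{\mathbf{T1}}^2=(1-s)/(1-t)$. The result we improve is the following.

**Theorem 1** (Keivani et al. 2018, Theorem 2) *$R_{\mathbf{T1}}\le R_T$ for $T\in\{\mathbf{T2},\mathbf{T3},\mathbf{T4}\}$.*

## 3 Maximum inner product search with ellipsoid lifts

Let $E=c+AB$ be an ellipsoid, with $A$ invertible. Its support function is $h_E(q)=q^\top c+\|A^\top q\|$. Define the *lift* $T_E$ by
$$P_E(x)=P_1\big(A^{-1}(x-c)\big),\qquad Q_E(q)=Q_1\big(A^\top q/\|A^\top q\|\big).$$
Then $\|Q_E(q)-P_E(x)\|^2=2(h_E(q)-q^\top x)/\|A^\top q\|$. So $T_E$ is exact on $E$, has rank $d+1$, and satisfies
$$R_{T_E}^2=\frac{h_E(q)-s}{h_E(q)-t}. \tag{2}$$
Note that $T_B=\mathbf{T1}$. As in Keivani et al., we use that $(h-s)/(h-t)$ is strictly increasing in $h\ge s$ when $s>t$.

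**Theorem 2** *Let $T$ be an exact reduction on $K$ of rank at most $D_0=d(d+1)/2-2$. There are an ellipsoid $E\supset K$ and a nonzero symmetric matrix $Z$ such that*
$$R_{T_E}(q;y,x)\le R_T(q;y,x)$$
*for every $q$ with $q^\top Zq\ne0$ and all $x,y\in K$ with $q^\top y\ge q^\top x$.*

*Proof* Put $F_q(x)=\|Q(q)-P(x)\|^2$ and $J=d(d+1)/2$. Every $F_q$ lies in the space $W$ spanned by $1$, $\|P\|^2$ and the coordinates of $P$ in its affine hull. We have $\dim W\le D_0+2=J$. Call $q$ *bad* if $F_q$ is not affine on $K$.

Suppose there are bad queries $q_1,\dots,q_J$ whose matrices $q_iq_i^\top$ are linearly independent. Let $\sum_i c_iF_{q_i}$ be constant. By (1), $F_q$ depends only on $q^\top x$, so its distributional Hessian on the interior of $K$ is $(\partial_q^2F_q)\,qq^\top$. Hence
$$\sum_i c_i(\partial_{q_i}^2F_{q_i})\,q_iq_i^\top=0,$$
and independence gives $c_i\,\partial_{q_i}^2F_{q_i}=0$ for each $i$. A continuous function on $K$ with zero Hessian in the interior is affine, so every $c_i$ is zero. Thus $1,F_{q_1},\dots,F_{q_J}$ are independent, contradicting $\dim W\le J$.

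The matrices $qq^\top$ of bad queries therefore span a proper subspace of the symmetric matrices. Choose $Z\neq0$ orthogonal to it. Whenever $q^\top Zq\ne0$, the function $F_q$ is affine, so by (1)
$$F_q(x)=\lambda_q(h_q-q^\top x),\qquad\lambda_q>0. \tag{3}$$

It remains to construct $E$. The set $V$ of those $z\in H$ for which $x\mapsto\|z-P(x)\|^2$ is affine on $K$ is nonempty. Translate $H$ so that $0\in V$. Then $\|P\|^2$ agrees on $K$ with an affine function $g:\mathbb R^d\to\mathbb R$, and
$$V=\{z:\ x\mapsto\langle z,P(x)\rangle\text{ is affine}\}$$
is a closed linear subspace. The orthogonal projection of $P$ onto $V$ is affine on $K$, so it extends to an affine map $L:\mathbb R^d\to V$. Set
$$E=\{x\in\mathbb R^d:\ \|L(x)\|^2\le g(x)\}.$$
Projections do not increase norms, so $K\subset E$.

Let $q^\top Zq\ne0$ and $z=Q(q)\in V$. The identity
$$\lambda_q(h_q-q^\top x)=\|z\|^2-2\langle z,L(x)\rangle+g(x)$$
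holds on $K$. Both sides are affine, so it holds on $\mathbb R^d$. On $E$ the right side is at least $\|z-L(x)\|^2\ge0$. Thus $q^\top x\le h_q$ on $E$.

These directions $q$ are dense in $\mathbb S$, so finitely many of them positively span $\mathbb R^d$, and $E$ is bounded. A bounded sublevel set of a convex quadratic with nonempty interior is an ellipsoid. Finally $h_E(q)\le h_q$, and (2) and (3) give the inequality. □

When $K=B$ we have $h_E\ge1$, which gives the following.

**Corollary 1** *Let $T$ be an exact reduction on $B$ of rank at most $D_0$. For almost every $q$, $R_{\mathbf{T1}}\le R_T$ on all pairs, and so $\Phi^{\mathbf{T1}}_m(q,S)\le\Phi^T_m(q,S)$ for all $S$ and $m$. If $T$ is isotropic, this holds for every $q$.*

Since $d+1\le D_0$ for $d\ge3$, this contains Theorem 1 in those dimensions.

For a given data set, Theorem 2 suggests shrinking the ball. Suppose $S\subset B$ affinely spans $\mathbb R^d$. Let $E^*$ have minimum volume among ellipsoids with $S\subset E\subset B$; it exists by compactness. Put $\mathbf T^*=T_{E^*}$.

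**Theorem 3** *The following hold.*

*(i) $R_{\mathbf T^*}\le R_{\mathbf{T1}}$ for every query and every pair in $S$.*

*(ii) Suppose the points of $S$ of norm one lie in an affine hyperplane, as they do if there are at most $d$ of them. Then, for all $q$ outside one affine hyperplane, the inequality in (i) is strict whenever $q^\top y>q^\top x$.*

*(iii) Let $T$ be exact on $\operatorname{conv}S$ with rank at most $D_0$. If $R_T\le R_{\mathbf T^*}$ on all pairs in $S$ for almost every query, then equality holds for almost every query.*

*Proof* Part (i) follows from (2) and $h_{E^*}\le1$.

For (ii), let $g$ be a nonconstant affine function vanishing on $S\cap\mathbb S$. For small $\tau>0$, the ellipsoid $\{\|x\|^2+\tau g(x)^2\le1\}$ contains $S$ and is a proper subset of $B$. Hence $E^*\ne B$.

We use the S-lemma (Pólik and Terlaky 2007): if $p_1,p_2$ are quadratic polynomials, $p_1$ is negative somewhere, and $p_1\le0$ implies $p_2\le0$, then $\lambda p_1-p_2\ge0$ everywhere for some $\lambda\ge0$. Take $E^*=\{p_1\le0\}$ and $p_2=\|x\|^2-1$. The nonnegative quadratic $\lambda p_1-p_2$ vanishes on $E^*\cap\mathbb S$. It is not identically zero, because $E^*\ne B$, so its zeros lie in a hyperplane. A query outside this hyperplane is not in $E^*$, and therefore has $h_{E^*}(q)<1$. Now apply (2).

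For (iii), Theorem 2 gives an ellipsoid $E\supset S$ with $R_{T_E}\le R_T\le R_{\mathbf T^*}$ for almost every $q$. For each $q$, some pair in $S$ has distinct inner products. So (2) gives $h_E\le h_{E^*}$ almost everywhere, and by continuity everywhere. Thus $S\subset E\subset E^*$, and minimality forces $E=E^*$. □

**Computing $\mathbf T^*$.** Write $\tilde x=(x,1)$ and $e=(0,\dots,0,1)$. Consider the convex program
$$\max_{M\succ0,\ \lambda\ge0}\ \log\det M\quad\text{s.t.}\quad \tilde x^\top M\tilde x\le1\ \ (x\in S),\qquad M-ee^\top\succeq\lambda\operatorname{diag}(I_d,-1).$$
By the S-lemma, the constraints say that $S\subset\{\tilde x^\top M\tilde x\le1\}\subset B$. The matrices that represent $c+AB$ are those with
$$\tilde x^\top M\tilde x=\theta\|A^{-1}(x-c)\|^2+1-\theta,\qquad 0<\theta<1,$$
and for these $\det M=\theta^d(1-\theta)/(\det A)^2$. So the optimum represents $E^*$. This is the usual program for the Löwner–John ellipsoid with one added matrix inequality, and that inequality is what guarantees (i). Transforming a query takes $O(d^2)$ operations.

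## 4 Reductions with unrestricted dimension

We now take $K=B$ and allow any rank. Put $\kappa=2-2/d$. Call a pair $-1\le t\le s\le1$ *admissible* if

- **(A)** $d\ge4$ and $s\ge\min\{|t|,1/d\}$, or
- **(B)** $d\ge40$ and $(1-s)(1-t)\le\kappa$.

For $d\ge4$, this includes every pair with $t\ge0$ and every pair with $s\ge1/d$.

### 4.1 Lower bound 1: the worst orientation

**Theorem 4** *Let $T$ be any exact reduction on $B$. Let $S\subset B$ and $q\in\mathbb S$ be such that $(q^\top x_{(1)},q^\top x_{(i)})$ is admissible for $2\le i\le m$. Then some rotation $U$ satisfies*
$$\Phi_m^T(Uq,US)\ \ge\ \Phi_m^{\mathbf{T1}}(Uq,US)=\Phi_m^{\mathbf{T1}}(q,S).$$
*If $T$ is isotropic, then $R_T\ge R_{\mathbf{T1}}$ for every query and every admissible pair.*

The proof uses two lemmas. Let $G_\ell$ be the Gegenbauer polynomial of degree $\ell$ for $\mathbb S$, normalized by $G_\ell(1)=1$. We need the following standard facts (Atkinson and Han 2012; Schoenberg 1942).

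- $G_\ell$ has the parity of $\ell$, and $|G_\ell|\le1$ on $[-1,1]$. For $d=4$, $G_\ell(\cos\theta)=\sin N\theta/(N\sin\theta)$ with $N=\ell+1$.
- If $Y$ is a spherical harmonic of degree $\ell$, its average over $\{v\in\mathbb S:u^\top v=r\}$ is $G_\ell(r)Y(u)$.
- A polynomial in $u^\top v$ is a positive definite kernel on $\mathbb S$ exactly when its coefficients in the basis $(G_\ell)$ are nonnegative.
- $G_\ell(r)=\mathbb E\,\zeta^\ell$, where $\zeta=r+i\sqrt{1-r^2}\,\xi$, the variable $\xi$ is symmetric, and $X=\xi^2$ has law $\mathrm{Beta}(\frac12,\frac{d-2}2)$.

The last fact gives, for $\ell\ge4$,
$$|G_\ell(r)|\le b(r):=\mathbb E\big(X+r^2(1-X)\big)^2=r^4+(1-r^2)\Big[\frac{2r^2}{d-1}+\frac{3(1-r^2)}{d^2-1}\Big]. \tag{4}$$
The function $b$ increases with $|r|$, and $b(1/d)=(3d+2)/d^3\le1/d$ for $d\ge4$.

**Lemma 1** *For every admissible pair and every $\ell\ge0$,*
$$|(1-t)G_\ell(s)-(1-s)G_\ell(t)|\le s-t .$$

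*Proof* The cases $s=1$ and $\ell\le1$ are equalities, so assume $s<1$ and $\ell\ge2$. Write $G=G_\ell$, and for $\sigma=\pm1$ put
$$\varphi(r)=\frac{1-\sigma G(r)}{1-r},\qquad\text{so that}\qquad\varphi'(r)=\frac{1-\sigma[G(r)+(1-r)G'(r)]}{(1-r)^2}.$$
The claim is that $\varphi(t)\le\varphi(s)$ for both signs.

*Step 1. For $d\ge4$ we show*
$$|G(r)+(1-r)G'(r)|\le1\ \text{ on }[0,1),\qquad |G(r)|\le|r|\ \text{ on $[-1,1]$ if $\ell$ is odd}. \tag{5}$$
The kernel $G(u^\top v)$ remains positive definite on a great 3-sphere. So $G$ is a convex combination of the polynomials for $d=4$ that have the same parity. It therefore suffices to prove (5) for $d=4$ and all degrees.

For even $N$ we have $|\sin N\theta|\le\frac N2|\sin2\theta|$, which is the second assertion. For the first, let $r=\cos\theta$ with $0<\theta\le\pi/2$. Differentiation gives $G'=(rG-\cos N\theta)/(1-r^2)$. So we must show $|\psi(N\theta)|\le1+r$, where
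$$\psi(z)=a\frac{\sin z}z-\cos z,\qquad a=\frac{(1+2r)\theta}{\sin\theta},\qquad \psi(N\theta)=(1+2r)G(r)-\cos N\theta.$$

Direct substitution gives $\psi(\theta)=\psi(2\theta)=1+r$ and $\psi(\pi)=1$. By the partial fraction expansion of the cotangent,
$$\psi'(z)=\sin z\,\Big(1-a\sum_{j\ge1}\frac2{\pi^2j^2-z^2}\Big),\qquad 0<z<\pi.$$
The bracket is strictly decreasing, and by Rolle's theorem it vanishes in $(\theta,2\theta)$. Hence $\psi$ decreases on $[2\theta,\pi]$. This settles all $N$ with $N\theta\le\pi$.

Now let $N\theta>\pi$, and put $g=|G(r)|$. Then $N\sin\theta>2$, so $g<1/2$ and $|\cos N\theta|\le\sqrt{1-4g^2}\le1-2g^2$. If $g\le r$, then
$$|\psi(N\theta)|\le(1+2r)g+1-2g^2=1+r-(r-g)(1-2g)\le1+r .$$
If $g>r$, then $N$ is odd by the second assertion of (5). Also $r<1/2$ and $Nr\sin\theta<1$. With $\omega=\pi/2-\theta<\pi/6$, the last inequality reads $N\sin2\omega<2$, which gives $N\omega<\pi/2$. Therefore
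$$|\psi(N\theta)|=|(1+2r)g-\sin N\omega|\le1,$$
because both terms lie in $[0,1]$. This proves (5). In particular, $\varphi$ is nondecreasing on $[0,1)$.

*Step 2: case (A).* Step 1 covers $t\ge0$, so let $t<0<s$.

If $\ell$ is odd, (5) gives $\varphi(t)\le1=\varphi(0)\le\varphi(s)$. If $\ell$ is even and $|t|\le s$, then $\varphi(t)\le\varphi(|t|)\le\varphi(s)$.

Finally, let $\ell$ be even and $|t|>s\ge1/d$. We have $|G(1/d)|\le1/d$. This follows from (4) for $\ell\ge4$, and from $G_2(r)=(dr^2-1)/(d-1)$ for $\ell=2$. So $\varphi(1/d)\ge1$, and hence $\varphi\ge1$ on $[1/d,1)$, for both signs. This means that $|G(r)|\le r$ on $[1/d,1]$. It follows that $\varphi(t)\le1\le\varphi(s)$.

*Step 3: case (B).* By Step 2 we may assume $t<0$ and $s<1/d$. Recall that $G_3(r)=((d+2)r^3-3r)/(d-1)$. For $\ell=2,3$, the expression inside the absolute value in the lemma equals $(s-t)(1-\gamma_\ell)$, where
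$$\gamma_2=\tfrac d{d-1}(1-s)(1-t),\qquad\gamma_3=\tfrac{d+2}{d-1}(1-s)(1-t)(1+s+t).$$
Condition (B) gives $0\le\gamma_2\le2$. It also gives $2(s+t)=(1+s)(1+t)-(1-s)(1-t)\ge-2$. So the last three factors of $\gamma_3$ are nonnegative with sum $3$, and $0\le\gamma_3\le2$ by the AM–GM inequality. From now on let $\ell\ge4$.

Suppose first that $t\ge-1/2$. For $|r|\le1/2$ we have $|\zeta|\le\rho:=\frac12\sqrt{1+3X}$ and $|d\zeta/dr|\le\sqrt{1+X/3}\le(1-X)^{-1/2}$. We claim that
$$\ell\rho^{\ell-1}\le\tfrac12(1-X)^{-9/2}.$$
If $X\le1/2$, then $\rho\le4/5$, so $\ell\rho^{\ell-1}\le4\rho^3$, and the claim follows from $1+3X\le(1-X)^{-3}$. If $X>1/2$, it follows from $\ell\rho^{\ell-1}\le1/(1-\rho)\le8/(3(1-X))$ and $2^{7/2}>16/3$. Consequently
$$|G'(r)|\le\tfrac12\mathbb E(1-X)^{-5}=\frac12\prod_{j=1}^5\frac{d-1-2j}{d-2-2j}\le\frac12\Big(\frac{29}{28}\Big)^5<0.6 .$$
Also $|G(r)|\le b(1/2)<0.08$. So $|G+(1-r)G'|<0.98$, and $\varphi$ increases on $[-1/2,1/2]$, as required.

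Suppose next that $t=-a$ with $1/2<a\le1$, and put $p=(1-a)/(1+a)\le1/3$. Condition (B) gives $s\ge-p$. If $s\ge0$, then $b(s)\le1/d$. If $s<0$, the bracket in (4) at $r=s$ is at most $1/d$, so $1-b(s)\ge(1-1/d)(1-s^4)$, and $s^4\le p/27$. In both cases $1-b(s)\ge(1-1/d)(1-p/27)$. Using $1-s\le\kappa/(1+a)$, we obtain
$$\varphi(s)\ge\frac{(1+a)(1-p/27)}2,\qquad\varphi(t)\le\frac{1+b(a)}{1+a}.$$
It remains to show that
$$\chi(a):=2(1+b(a))-(1+a)^2+\frac{1-a^2}{27}\le0\quad\text{on }[1/2,1].$$
On this interval $b''(a)\ge12a^2\,\mathbb E(1-X)^2>2$, so $\chi$ is convex. Finally $\chi(1)=0$ and $\chi(1/2)<2.16-2.25+0.03<0$. □

**Lemma 2** *Let $w,p:\mathbb S\to H$ be bounded Borel maps. Let $\Delta(r)=\mathbb E\|w(u)-p(v)\|^2$, where $(u,v)$ is a uniformly random pair of unit vectors with $u^\top v=r$. For every admissible pair,*
$$(1-s)\Delta(t)\le(1-t)\Delta(s).$$

*Proof* Expand $w=\sum w_\ell$ and $p=\sum p_\ell$ into $H$-valued spherical harmonics. With norms and inner products in $L^2(\mathbb S;H)$,
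$$\Delta(r)=\sum_\ell\big(\|w_\ell\|^2+\|p_\ell\|^2-2G_\ell(r)\langle w_\ell,p_\ell\rangle\big).$$
Lemma 1 and the Cauchy–Schwarz inequality give
$$(1-t)\Delta(s)-(1-s)\Delta(t)\ge(s-t)\sum_\ell(\|w_\ell\|-\|p_\ell\|)^2\ge0.\qquad\square$$

*Proof of Theorem 4* Put $s=q^\top x_{(1)}$ and $t_i=q^\top x_{(i)}$. If $s=1$, the potential of **T1** is zero. If all $t_i$ equal $s$, both potentials equal $1-1/m$. Otherwise $f_v(s)>0$ for every $v$, and
$$\rho:=\frac1{m-1}\sum_{i=2}^m\sqrt{\frac{1-s}{1-t_i}}<1 .$$
If no rotation works, then
$$\frac1{m-1}\sum_{i=2}^m\sqrt{\frac{f_v(s)}{f_v(t_i)}}<\rho\quad\text{for every }v\in\mathbb S. \tag{6}$$
For each $v$, some term of this sum is below $\rho$. The triangle inequality then gives $\sqrt{f_v(s)}\le\rho\big(\sqrt{f_v(s)}+\operatorname{diam}P(B)\big)$, so $Q$ is bounded.

Apply Lemma 2 with $w=Q$ and $p=P$, so that $\Delta(r)=\mathbb E_vf_v(r)$. Let $\nu$ be the probability measure on $\mathbb S$ with density $f_v(s)/\Delta(s)$. Jensen's inequality for $z\mapsto z^{-1/2}$ gives
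$$\mathbb E_\nu\sqrt{\frac{f_v(s)}{f_v(t_i)}}\ge\Big(\mathbb E_\nu\frac{f_v(t_i)}{f_v(s)}\Big)^{-1/2}=\sqrt{\frac{\Delta(s)}{\Delta(t_i)}}\ge\sqrt{\frac{1-s}{1-t_i}}.$$
Summing over $i$ contradicts (6). The statement for isotropic reductions is the case $m=2$. □

### 4.2 Lower bound 2: almost all queries

Theorem 4 would still allow a reduction to do much better on most queries by sacrificing a few. In high dimension this is impossible. Let $\mu$ be the uniform probability measure on $\mathbb S$.

**Theorem 5** *There are absolute constants $c,C>0$ with the following property. Let $0<\varepsilon\le1/2$ and $d\ge C\varepsilon^{-3}\log(1/\varepsilon)$, and let $T$ be any exact reduction on $B$. For all $q$ outside a set of measure at most $e^{-c\varepsilon^2d}$,*
$$\Phi^T_m(q,S)\ge\Big(1-\frac\varepsilon{1-s}\Big)\Phi^{\mathbf{T1}}_m(q,S)$$
*simultaneously for all $m$ and all finite $S\subset B$ with $s=\max_{x\in S}q^\top x\in[0,1)$.*

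*Proof* Let $k=\lceil2/\varepsilon\rceil\ge4$, $\delta=1/k$, $\eta=\delta/8$ and $\alpha=2e^{-(d-2)\eta^2/2}$. Fix multiples $s_0,t_0$ of $\delta$ with $-1\le t_0\le s_0$ and $0\le s_0\le1-2\delta$. Put
$$\rho=\frac{1-s_0-\delta}{1-t_0+\delta},\qquad\Omega=\{q:\ f_q(s_0)<\rho f_q(t_0)\}.$$
We claim that $\mu(\overline\Omega)\le\alpha$. Suppose not.

Lévy's inequality says that a 1-Lipschitz function on $\mathbb S$ differs from its median by $\eta$ or more on a set of measure at most $\alpha$ (Milman and Schechtman 1986). Apply it to $F=\operatorname{dist}(\cdot,\Omega)$. Since $F=0$ on $\overline\Omega$, the median is below $\eta$, and so $\mu(F\ge2\eta)\le\alpha$.

The unit sphere of $\mathbb R^k$ has an $\eta$-net of size at most $(3/\eta)^k$, and $(3/\eta)^k\alpha<1$ when $C$ is large. By a union bound, some rotation of $\mathbb R^d$ moves this net into $\{F<2\eta\}$. Hence $F<\delta/2$ on the unit sphere $\mathbb S'$ of some $k$-dimensional subspace. By compactness, there is a Borel map $a:\mathbb S'\to\Omega$ with finite range and $\|a(u)-u\|<\delta/2$.

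On $\mathbb S'$ define $w(u)=Q(a(u))$ and $p(v)=P(-a(-v))$. Put $s'=s_0+\delta$ and $t'=\max\{t_0-\delta,-1\}$. The inner product of $a(u)$ and $-a(-v)$ is within $\delta$ of $u^\top v$, and it equals $-1$ when $v=-u$. It is therefore at least $s_0$ when $u^\top v=s'$, and at most $t_0$ when $u^\top v=t'$. Since each $f_q$ is decreasing,
$$\Delta(s')\le\mathbb E_uf_{a(u)}(s_0)<\rho\,\mathbb E_uf_{a(u)}(t_0)\le\rho\,\Delta(t').$$
But $s'\ge1/k$, so $(s',t')$ is admissible in dimension $k$, and Lemma 2 gives $\Delta(s')\ge\rho\,\Delta(t')$. This contradiction proves the claim.

Discard the sets $\overline\Omega$ for all grid pairs. Their total measure is at most $(2k+1)^2\alpha\le e^{-c\varepsilon^2d}$. Let $q$ be a remaining query, and put $\gamma=\varepsilon/(1-s)$. We may assume $\gamma<1$. For $t\le s$, round $s$ up and $t$ down to the grid. This gives
$$\frac{f_q(s)}{f_q(t)}\ge\frac{1-s-\varepsilon}{1-t+\varepsilon}\ge\frac{1-\gamma}{1+\gamma}\cdot\frac{1-s}{1-t}\ge(1-\gamma)^2\,\frac{1-s}{1-t}.$$
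Take square roots and sum over the points of $S$. □

## 5 Explicit evaluations

### 5.1 Example I: the gain over T1 is unbounded

Let $S_0$ be a maximal $\eta$-separated subset of $\mathbb S$ containing $\pm e_1,\dots,\pm e_d$. Let $S=AS_0$, where $A=\operatorname{diag}(1,\frac12,\dots,\frac12)$.

**Proposition 1** *For every query and every $m$, $\Phi^{\mathbf T^*}_m(q,S)\le6m^{-1/d}$. For fixed $m$ and $q\ne\pm e_1$, $\Phi_m^{\mathbf{T1}}(q,S)\to1-1/m$ as $\eta\to0$.*

*Proof* The minimum-volume ellipsoid containing the points $\pm e_j$ is $B$. By affine invariance, the one containing $S$ is $AB$. It lies in $B$, so $E^*=AB$. Thus $\mathbf T^*$ produces the NNS problem with data $S_0$ and query $Aq/\|Aq\|$.

The nearest point is within distance $\eta$ of this query. Comparing volumes of disjoint balls of radius $\eta/2$ shows that the $i$th nearest is at distance at least $\frac\eta2(i^{1/d}-1)$. The $i$th ratio is therefore at most $\min\{1,2/(i^{1/d}-1)\}\le3i^{-1/d}$. Summing gives the first bound.

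For fixed $i$ and $q\neq\pm e_1$, we have $q^\top x_{(i)}\to\|Aq\|<1$ as $\eta\to0$. So each ratio of **T1** tends to $1$. □

### 5.2 Example II: a quadratic reduction

**Proposition 2** *There is an isotropic exact reduction $T$ of rank at most $d(d+3)/2$ such that, for $s>t$, $R_T<R_{\mathbf{T1}}$ if and only if $(1-s)(1-t)>\kappa$.*

*Proof* Let $Y(x)=xx^\top-\|x\|^2I/d$, viewed in the space of traceless symmetric matrices with the Frobenius inner product. For $r=\|x\|$ put
$$P(x)=\Big(\sqrt2\,x,\ Y(x),\ \sqrt{(1-\tfrac1d)(3-2r^2-r^4)}\Big),\qquad Q(q)=\big(\sqrt2\,q,\ -Y(q),\ 0\big).$$
With $t=q^\top x$, we have $\langle Y(q),Y(x)\rangle=t^2-r^2/d$ and $\|Y(x)\|^2=(1-1/d)r^4$. Hence
$$\|Q(q)-P(x)\|^2=2\big((1-t)^2+\kappa\big),$$
which is strictly decreasing on $[-1,1]$. Cross-multiplying, $R_T<R_{\mathbf{T1}}$ is equivalent to $(s-t)\big((1-s)(1-t)-\kappa\big)>0$. □

So the rank bound in Theorem 2 is sharp to leading order. Taking $t=-1$ shows that the constant $1/d$ in (A) is sharp for every $d\ge4$. Combining Proposition 2 with Theorem 4 for $m=2$ gives a complete classification in high dimension.

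**Corollary 2** *Let $d\ge40$ and $-1\le t<s\le1$. Some exact reduction on $B$ has a smaller ratio than **T1** at inner products $(s,t)$ for every query if and only if $(1-s)(1-t)>2-2/d$.*

All eight data sets used by Keivani et al. have $d\ge60$.

### 5.3 Example III: dimension four is necessary

**Proposition 3** *For $d\in\{2,3\}$, an isotropic exact reduction $T$ satisfies $R_T<R_{\mathbf{T1}}$ whenever $t=0$ and $0<s<1/\sqrt5$.*

*Proof* It suffices to treat $d=3$ and then restrict to a plane. The addition theorem for spherical harmonics of degree three gives a homogeneous cubic map $Y:\mathbb R^3\to\mathbb R^7$ with
$$\|Y(x)\|=r^3,\qquad\langle Y(q),Y(x)\rangle=\tfrac12(5t^3-3r^2t),$$
where $r=\|x\|$ and $t=q^\top x$. Put
$$P(x)=\Big(\sqrt6\,\frac{5-r^2}4\,x,\ Y(x),\ g(r)\Big),\qquad Q(q)=\big(\sqrt6\,q,\ -Y(q),\ 0\big).$$
Here $g(r)\ge0$ is chosen so that $\|P(x)\|^2=7$, which is possible because $r(5-r^2)/4\le1$ on $[0,1]$. Then
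$$\|Q(q)-P(x)\|^2=14-15t+5t^3,$$
which is strictly decreasing on $[-1,1]$. At $t=0$, the squared ratio is $1-s-s(1-5s^2)/14<1-s$. □

## 6 Conclusions

The comparison of four reductions extends to all exact reductions. Up to rank $d(d+1)/2-2$, ellipsoid lifts dominate every other choice, and $\mathbf T^*$ strictly improves on **T1** for generic data without adding a coordinate. On the full ball, **T1** stays optimal at every rank for all admissible inner products.

Like the theorem of Keivani et al., these results concern the potential function, which bounds the failure probability of an RPT from above. They do not order the failure probabilities themselves, and we report no experiments.

Three questions remain. The first is whether Corollary 2 holds in some dimensions below $40$. The second is the exact rank at which Theorem 2 fails, which lies between $d(d+1)/2-1$ and $d(d+3)/2$. The third is which reductions of unrestricted rank are optimal on domains other than ellipsoids.
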